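# The Critical Regularization for Estimating Concept Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When source and target supports differ, concept shift can be defined by averaging label discrepancies over an entropic transport plan between the covariates. The regularization $\beta$ in this definition is meant to be small, but the known guarantee for estimating the shift holds it fixed. We ask how small $\beta$ may be with $n$ samples in dimension $d$. For every $d\ge2$, the critical value is $n^{-1/d}$ up to logarithmic factors. Below it, every estimator has worst-case error bounded away from zero, even if the labels are noiseless and both labeling functions are known. For $d\ge3$, a smoothed DataShifts estimator is uniformly consistent if and only if $n\beta^d\to\infty$. On the line there is no critical value: the plan is Lipschitz in its marginals in Kolmogorov distance, with a constant independent of $\beta$.

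## 1. Introduction

A model trained on one distribution is often deployed on another. Learning bounds for this setting control the target error by the source error and a measure of the change (Ben-David et al., 2010). Zhao et al. (2019) gave a bound with separate terms for X (covariate) shift and Y|X (concept) shift. Chen and Xia (2025; 2026) noted that the Y|X term is ill-defined when the covariate supports differ. They repaired it by comparing labels at pairs of points drawn from an entropic optimal transport plan, and estimated it with their DataShifts algorithm.

Their definition needs $\beta>0$ to make the plan unique. They recommend a small $\beta$, because the X shift term grows with it. This leaves two questions.

- **Sample size.** Their concentration inequality applies for fixed $\beta$ and sufficiently large $n$. How large must $n$ be in terms of $\beta$?
- **Necessity.** The Y|X shift is one number, the integral of a Lipschitz function against the plan. Can it be estimated long before the plan's fine structure can?

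Existing transport theory does not settle these questions. Parametric rates are known for fixed $\beta$ (Rigollet and Stromme, 2025; González-Sanz and Hundrieser, 2023), and so are upper bounds polynomial in $1/\beta$ (Eckstein and Nutz, 2022; González-Sanz et al., 2026). The closest lower bounds are those of Leung et al. (2026). They concern the transport cost, which is consistently estimable for all $\beta$, and the plan's density in Hellinger loss, which is sensitive to microscopic changes that a Lipschitz integral ignores.

The main observation of this paper is that, from dimension two on, optimal transport can amplify microscopic changes. We construct domains in which moving covariates by $O(\beta)$ makes a fixed fraction of the mass, located elsewhere, switch between partners a fixed distance apart.

**Contributions.**

- For $d\ge2$, uniformly consistent estimation of the Y|X shift requires $n\beta^d\log n\to\infty$. To our knowledge, this is the first lower bound at this scale for a single, known Lipschitz integral of the entropic plan.
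- We give an estimator without the label-noise bias of DataShifts. For $d\ge3$, its exact consistency condition is $n\beta^d\to\infty$. The same condition is exact for DataShifts itself with noiseless labels.
- For $d=1$, we prove a stability theorem free of $\beta$, which gives estimability for all $\beta>0$ at once.

Section 2 fixes the setting. Section 3 gives the population results, and Section 4 their statistical consequences. All proofs are in the appendices.

## 2. Preliminary

### 2.1 Problem Setup

Covariates lie in $\mathcal X=[-2,2]^d$ with the Euclidean norm, and labels lie in $[0,1]$. The source has covariate law $\mu$ and conditional label laws $P_x$. The target has $\nu$ and $Q_z$. We observe independent i.i.d. samples $(X_i,Y_i)_{i\le n}$ and $(Z_j,Y_j')_{j\le n}$ from the two domains, with $n\ge2$.

**Definition 2.1 (X and Y|X Shifts; Chen and Xia, 2025).** For $\beta>0$, the X shift is
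$$W_\beta(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int|x-z|\,d\gamma+\beta H(\gamma\mid\mu\otimes\nu),$$
where $\Gamma(\mu,\nu)$ is the set of couplings and $H$ is relative entropy. With $\gamma$ the unique minimizer, the total pair Y|X shift is
$$S_\beta=\int\varphi\,d\gamma,\qquad \varphi(x,z)=\mathcal W(P_x,Q_z),$$
where $\mathcal W$ is the Wasserstein-1 distance.

Their learning bound reads $\mathrm{err}_T\le\mathrm{err}_S+L_1W_\beta+L_2S_\beta$, with $L_1,L_2$ determined by the Lipschitz constants of the hypothesis and the loss. DataShifts estimates $S_\beta$ by
$$\hat S=\sum_{i,j}\hat\gamma_{ij}\,|Y_i-Y'_j|,$$
where $\hat\gamma$ is the entropic plan between the empirical covariate laws.

**Definition 2.2 (Classes of Domains).** Fix $L\ge4$. The class $\mathcal P$ contains all pairs of domains for which $x\mapsto P_x$ and $z\mapsto Q_z$ are $L$-Lipschitz in $\mathcal W$.

For $d\ge2$, let $f_S(x)$ and $f_T(z)$ be $4x_2$ and $4z_2-4$, each clipped to $[0,1]$. The subclass $\mathcal P_0$ has $P_x=\mathrm{Bernoulli}(f_S(x))$ and $Q_z=\mathrm{Bernoulli}(f_T(z))$, with $f_S\in\{0,1\}$ $\mu$-a.s. and $f_T\in\{0,1\}$ $\nu$-a.s.

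**Remark:** The condition defining $\mathcal P$ is weaker than the total-variation Lipschitz condition of Chen and Xia, while $\mathcal P_0$ satisfies theirs. In $\mathcal P_0$ the labels are noiseless and $\varphi=|f_S(x)-f_T(z)|$ is known. Only the covariate laws are unknown.

An estimator $\check S$ is *uniformly consistent* on a class if the supremum of $\mathbb E|\check S-S_{\beta_n}|$ over that class tends to zero. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and $L$.

### 2.2 Existing Results

**Theorem 2.3 (Existing Threshold; Leung et al., 2026).** For the distance cost on $[0,1]^d$ with $d\ge3$ and $0<\beta_n\le1$, the density $d\gamma/d(\mu\otimes\nu)$ can be estimated uniformly consistently in squared Hellinger loss if and only if $n\beta_n^d\to\infty$.

**Remark (Limitations of Theorem 2.3):** For this cost, their hard plans differ essentially by moving mass within pairs of nearby points. Every Lipschitz integral is asymptotically the same across that family, so it gives no obstruction to estimating $S_\beta$.

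We use two further known results. The first is the stability argument of Eckstein and Nutz (2022), in a form proved in Appendix C.

**Lemma 2.4 (Stability).** Let $\gamma,\bar\gamma$ be the entropic plans of $(\mu,\nu)$ and $(\bar\mu,\bar\nu)$, and put $\Delta=\mathcal W(\mu,\bar\mu)+\mathcal W(\nu,\bar\nu)$. Then $|W_\beta(\mu,\nu)-W_\beta(\bar\mu,\bar\nu)|\le\Delta$. If $\varphi:\mathcal X^2\to[0,1]$ is $L$-Lipschitz in each argument, then
$$\Big|\int\varphi\,d(\gamma-\bar\gamma)\Big|\le L\Delta+\sqrt{8V\Delta/\beta},\qquad V=\sup_{\pi\in\Gamma(\bar\mu,\bar\nu)}\int\varphi\,d\pi\le1 .$$

For a probability vector $q$ on $N$ symbols, let $T(q)=\sum_i(1/N-q_i)_+$ be its total variation distance from uniform.

**Lemma 2.5 (Tolerant Testing; Valiant and Valiant, 2011; Canonne et al., 2022).** There is a universal $\kappa\in(0,1/2]$ with the following property. For each $\delta>0$ there is $c_\delta>0$ such that, for all large $N$, no test using at most $c_\delta N/\log N$ draws from $q$ distinguishes $T(q)\le\delta$ from $T(q)\ge\kappa$ with error probability at most $1/5$ in both cases.

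Niles-Weed and Rigollet (2022) used this testing problem to prove lower bounds for transport costs. We follow their reduction, with a new construction that makes it apply to the plan.

## 3. Theoretical Results

### 3.1 Amplification in Dimension at Least Two

**Theorem 3.1 (Amplification).** Let $d\ge2$. There are $\delta,w_0>0$, depending only on $d$, such that the following holds for each $w\in(0,w_0]$ and all $0<\beta\le\beta_0(d,w)$. There exist an even integer $N\asymp\beta^{-d}$, points $x_i^\pm$ for $i\le N$, and measures $\mu_0,\nu_0$ of mass $1-w$ such that, for every probability vector $q$, the laws
$$\mu_q=\mu_0+w\sum_iq_i\delta_{x_i^-},\qquad \nu_q=\nu_0+w\sum_iq_i\delta_{x_i^+}$$
define a member of $\mathcal P_0$, and:

1. $S_\beta\le\kappa w/32$ if $T(q)\le\delta$;
2. $S_\beta\ge\kappa w/16$ if $T(q)\ge\kappa$;
3. $|x^\pm_{2i}-x^\pm_{2i-1}|\le C\beta$, and label $1$ has probability $w/4$ in each domain.

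**Remark:** Start from uniform $q$ and move the mass of each index $2i$ to $2i-1$. No covariate moves more than $C\beta$, yet the Y|X shift changes by at least $\kappa w/32$, independently of $\beta$.

The construction offers a small flow two routes between two interleaved combs. One route is a chain of about $\beta^{-1/2}$ long transport edges. The other passes through small blocks that carry $q$. The blocks are slightly more expensive, but a flow through them absorbs the mismatch caused by a nonuniform $q$. Diverting a flow of order $\sqrt\beta$ changes the mass on every edge of the chain by that order, so the total change is of order one.

### 3.2 Stability on the Line

Write $F_\rho$ for the distribution function of a measure $\rho$ on $\mathbb R$ or $\mathbb R^2$.

**Theorem 3.2 (Stability Free of $\beta$).** Let $d=1$. For every $\beta>0$, the entropic plans of any two pairs $(\mu,\nu)$ and $(\bar\mu,\bar\nu)$ satisfy
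$$\|F_\gamma-F_{\bar\gamma}\|_\infty\le89\big(\|F_\mu-F_{\bar\mu}\|_\infty+\|F_\nu-F_{\bar\nu}\|_\infty\big).$$

**Remark:** The marginals may have atoms and may overlap arbitrarily. The proof uses the product form of the plan on each side of the diagonal, which also underlies the work of Di Marino and Louet (2018) and Ley (2025) on the limit $\beta\to0$. The new step is a uniform bound on the variation of the plan's influence functions.

## 4. Estimation of the Y|X Shift

### 4.1 A Smoothed Estimator

With noisy labels, $\hat S$ has a bias that need not vanish (Chen and Xia, 2025, Theorem 4.6). Standard local averaging removes it.

**Definition 4.1 (Smoothed Estimator).** Partition $\mathcal X$ into $k^d$ equal cubes, with $k=\lceil n^{1/(d+2)}\rceil$. Let $\hat P_i$ be the empirical law of the source labels in the cube of $X_i$, and define $\hat Q_j$ likewise. Set
$$\tilde S=\sum_{i,j}\hat\gamma_{ij}\,\mathcal W(\hat P_i,\hat Q_j).$$

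**Theorem 4.2 (Upper Bound).** Put $\omega_2=\sqrt{(\log n)/n}$ and $\omega_d=n^{-1/d}$ for $d\ge3$. For every $\beta>0$,
$$\sup_{\mathcal P}\mathbb E|\tilde S-S_\beta|\le\begin{cases}Cn^{-1/4},&d=1,\\[2pt] Cn^{-1/(d+2)}+C\sqrt{\omega_d/\beta},&d\ge2.\end{cases}$$
The same bounds hold for $\hat S$ on the members of $\mathcal P$ with noiseless labels.

### 4.2 Lower Bounds

**Theorem 4.3 (Lower Bound).** Let $d\ge2$, $\lambda\ge1$, $\beta>0$ and $n\ge n_0(d,\lambda)$.

1. If $n\beta^d\log n\le\lambda$, every estimator satisfies $\sup_{\mathcal P_0}\mathbb E|\check S-S_\beta|\ge c/\lambda$.
2. If $n\beta^d\le\lambda$, the same lower bound holds for $\hat S$ and $\tilde S$.

**Corollary 4.4 (Critical Regularization).** Let $\beta_n>0$ be any sequence.

- For $d=1$, $\tilde S$ is uniformly consistent on $\mathcal P$.
- For $d=2$, it is uniformly consistent on $\mathcal P$ if $n\beta_n^2/\log n\to\infty$.
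- For $d\ge3$, it is uniformly consistent on $\mathcal P$ if and only if $n\beta_n^d\to\infty$. The same is true of $\hat S$ with noiseless labels.
- For $d\ge2$, no estimator is uniformly consistent, even on $\mathcal P_0$, unless $n\beta_n^d\log n\to\infty$.

**Remark:** For a fixed Lipschitz hypothesis and loss, the source error is estimable. By Lemma 2.4, so is the X shift, uniformly in $\beta$. Hence, when $L_2>0$, the value of the learning bound is estimable exactly when $S_\beta$ is. The inequality itself remains valid for every $\beta$.

## 5. Conclusion

In dimension at least two, the entropic Y|X shift has worst-case sample complexity $\beta^{-d}$ up to logarithms, and knowing the labeling functions does not help. In dimension one, the sample complexity is bounded independently of $\beta$.

The threshold is exact for the two plug-in estimators when $d\ge3$. For arbitrary estimators, our necessary and sufficient conditions differ by a factor $\log n$ in the sample size, or $\log^2n$ when $d=2$. The lower bounds use designed distributions and have small constants, so they limit general guarantees and do not predict the error on a particular data set.

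## Appendix A. Proof of Theorem 3.1

Let $K$ be a large multiple of $4$, to be chosen in A.6. Put
$$h=1/K,\qquad \varepsilon=\frac{\kappa}{128(d+4)},\qquad r=\varepsilon h^2/2 .$$
The *height* of a point is its second coordinate, and $e=e_2$. Two minor devices below have precedents: paired atoms appear in Leung et al. (2026), and dilution by an isolated atom in Kato and Wang (2026).

### A.1 The Points

We define source points, target points and edges between them.

**Combs.** With intervals denoting sets of integers, let
$$A_2=(\{0\}\times[-K,-1])\cup([0,K-2]\times\{-4,-8,\dots,-K\}),$$
$$B_2=(\{K\}\times[-K,-1])\cup([2,K]\times\{-2,-6,\dots,-K+2\}).$$
Put $A=h(A_2\times[0,K]^{d-2})\cup\{0\}$ and $B=h(B_2\times[0,K]^{d-2})\cup\{e_1\}$. A comb point is a source if its integer coordinates have even sum, and a target otherwise. Join comb points at distance $h$ by edges. Each comb is connected with graph diameter at most $CK$, and no edge joins $A$ to $B$.

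**Gates.** Each target $v\in A$ with $2h\le v_1\le1-2h$ has a gate, consisting of three parts:

- a new source $a=v+(1-\varepsilon^2)he$, joined to $v$ by an edge;
- the target $b=v+2he\in B$;
- a *block*, which is a grid of spacing $r$ with $K^{d-1}$ vertical columns of $2K$ points, inside the axis-parallel cube of side $\varepsilon h$ centered at $v+\frac32he$.

Block points are both sources and targets. Split each column into $K$ consecutive pairs $x_i^-$ and $x_i^+=x_i^-+re$, numbered along the columns. There are $M\asymp K^d$ gates and $N=MK^d$ pairs. Since $K$ is even, $|x_{2i}^\pm-x_{2i-1}^\pm|=2r$.

**Chain.** Place points $p_0=0,p_1,\dots,p_K$ in the first two coordinates. They are sources for even $i$ and targets for odd $i$, and consecutive points are joined by edges. Their heights are
$$\eta_i=0,\ 1,\ \tfrac14,\ \tfrac54\qquad\text{for }i\equiv0,1,2,3\pmod4 .$$
From $p_i$ to $p_{i+1}$, the first coordinate increases by $(2|\eta_{i+1}-\eta_i|\tau+\tau^2)^{1/2}$, so that
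$$|p_{i+1}-p_i|=|\eta_{i+1}-\eta_i|+\tau.$$
Choose $\tau>0$ so that four consecutive increments sum to $4h$. Then $p_K=e_1$. Each squared increment lies in $[3\tau/2,3\tau]$, so $h^2/3\le\tau\le2h^2/3$.

**Spare point.** The point $o=-e_1-e_2$ is both a source and a target, and $(o,o)$ counts as an edge.

The only sources with label $1$ are the $p_i$ with $i\equiv2$. The only targets with label $1$ are those with $i\equiv3$. All other labels are $0$.

### A.2 Reduced Costs

For a block point $x$, let $\zeta(x)\in[0,\varepsilon h]$ be its depth below the top of its cube. Define a potential $f$ as follows:

- $f=h$ at comb sources, and $f=0$ at comb targets and at $o$;
- $f(a)=(1-\varepsilon^2)h$, and $f(x)=\langle b-x,e\rangle-\varepsilon\zeta(x)$ on the block of that gate;
- $f(p_i)=h-\eta_i$ for even $i$, and $f(p_i)=h-\eta_i-\tau$ for odd $i$.

Put $\sigma(x,z)=|x-z|-f(x)+f(z)$. Replacing the cost by $\sigma$ does not change the entropic plan.

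**Lemma A.1.** Every source–target pair has one of the following types.

| Type | Pair $(x,z)$ | Reduced cost |
|---|---|---|
| edge | an edge | $\sigma=0$ |
| internal | both in one block | $\sigma=\lvert x-z\rvert-(1-\varepsilon)\langle z-x,e\rangle\ge\varepsilon\lvert x-z\rvert$ |
| entry | $a$ to its own block or its own $b$ | $\varepsilon^2h\le\sigma\le(d/2+2)\varepsilon^2h$ |
| exit | a block point to its own $b$ | $0\le\sigma\le(d/2+1)\varepsilon^2h$ |
| shortcut | $(p_i,p_j)$ with $\lvert i-j\rvert=k\ge3$ | $\sigma\ge k^2h^2/10$ |
| remote | any other pair | $\sigma\ge h/10$ |

*Proof.* The first two rows follow by substitution.

Put $E=|x-z|-\langle z-x,e\rangle$. For an entry or exit pair, the vertical distance is at least $h/4$ and the squared horizontal distance is at most $d\varepsilon^2h^2/4$. Hence $0\le E\le d\varepsilon^2h/2$. Entry into a block has $\sigma=E+2\varepsilon^2h-\varepsilon\zeta(z)$, and $\sigma(a,b)=2\varepsilon^2h$. An exit has $\sigma=E+\varepsilon\zeta(x)$.

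A shortcut has vertical distance $g\le5/4$ and horizontal distance $s\in[k\sqrt{3\tau/2},1]$. Therefore
$$\sigma=\frac{s^2}{\sqrt{g^2+s^2}+g}-\tau\ge\frac{k^2\tau}2-\tau\ge\frac{k^2h^2}{10}.$$

For remote pairs, suppose first that neither point is among $p_1,\dots,p_{K-1}$. Then $0\le f\le h$ at both, so it suffices to show $|x-z|\ge1.1h$. Each $a$ is within $\varepsilon^2h$ of the even lattice point $v+he$, and each block point is within $\sqrt d\,\varepsilon h/2$ of its center. Both distances are below $h/1000$. The claim now follows from these facts.

- Nonadjacent lattice points of opposite parity are at least $\sqrt3h$ apart.
- The point $v+he$ is in neither comb, and its only comb neighbors are $v$ and $b$.
- A block center is at least $\sqrt5h/2$ from every lattice point other than its own $v+he$ and $b$, and at least $\sqrt2h$ from other centers.
- The point $o$ is at distance at least $1$ from all the others.

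Next, a source outside the chain has height at most $-h$ and $f\le h$. Its reduced cost to a chain target is thus at least $h-\tau$.

Finally, an interior chain source has height $1/4$, or has height $0$ and first coordinate in $[4h,1-4h]$. A target outside the chain has height at most $-2h$, or has height $-h$ and first coordinate $0$ or $1$. Their distance is at least $2h$, so $\sigma\ge h$. ∎

### A.3 The Measures and Two Couplings

For each gate, fix a simple path of edges from $a$ to $b$ with at most $CK$ vertices. It runs through $A$, along the whole chain, and through $B$, alternating between sources and targets. Put mass $\theta=w/(KM)$ on each of its vertices, assigning sources to $\mu_0$ and targets to $\nu_0$. Sum over the gates.

Add mass $w/N$ to $\mu_0$ at every $x_i^+$, and to $\nu_0$ at every $x_i^-$. The two measures now have equal mass, at most $Cw$. For $w\le w_0$, complete both to mass $1-w$ with an atom at $o$. Each chain point has mass $w/K$, so label $1$ has probability $w/4$ in each domain.

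Fix $q$ and write $T=T(q)$. Both couplings below leave the mass at $o$ in place.

**First coupling.** On each path, match every source to the next vertex. In each pair $x_i^\pm$, leave the common mass in place and move the excess $w|q_i-1/N|$ to the other point. In total, mass $wT$ moves up and mass $wT$ moves down. The reduced cost is $2wrT$.

**Second coupling.** On each path, match every source except $a$ to the preceding vertex. This frees mass $\theta=K^{d-1}w/N$ at $a$ and at $b$. In each column, send mass $w/N$:

- from $a$ to the lowest point;
- from each $x_i^+$ other than the highest point to the point just above it;
- from the highest point to $b$.

Also send $wq_i$ from $x_i^-$ to $x_i^+$. All internal moves are now upward by $r$, and they have total mass at most $2w$. The reduced cost is at most
$$2w\varepsilon r+(w/K)(d+3)\varepsilon^2h=2(d+4)\varepsilon wr .$$

### A.4 The Entropic Plan Is Nearly Optimal

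Let $\gamma$ be the entropic plan of $(\mu_q,\nu_q)$, and put $\Sigma=\int\sigma\,d\gamma$. For any coupling $\pi$,
$$H(\pi\mid\mu_q\otimes\nu_q)=\mathrm{Ent}(\nu_q)-\mathrm{Ent}_\pi(Z\mid X),$$
where $\mathrm{Ent}$ is Shannon entropy. Conditional entropy is nonnegative, so optimality gives
$$\Sigma-\beta\,\mathrm{Ent}_\gamma(Z\mid X)\le\int\sigma\,d\pi .$$
By Gibbs' inequality,
$$\mathrm{Ent}_\gamma(Z\mid X)\le\frac{\Sigma}{2\beta}+\int\log\Lambda\,d\mu_q,\qquad \Lambda(x)=\sum_{z\text{ target}}e^{-\sigma(x,z)/(2\beta)}.$$

Assume $\beta\le\varepsilon r/2$. By Lemma A.1, the terms of $\Lambda(x)$ are bounded as follows.

- Edges and exits contribute at most $2d+2$.
- Internal pairs contribute at most $\sum_{m\in\mathbb Z^d}e^{-|m|}$.
- Shortcuts contribute at most $2\sum_{k\ge3}e^{-k}$.
- Entry and remote pairs contribute at most $CK^{2d}e^{-2K}$.

Thus $\Lambda\le C$ everywhere, and $\Lambda(o)\le1+w$ once $K\ge K_0(d,w)$. The mass outside $o$ is at most $Cw$, so $\int\log\Lambda\,d\mu_q\le Cw$. Taking $\pi$ to be the better of the two couplings yields
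$$\Sigma\le4wr\min\{T,(d+4)\varepsilon\}+C_1w\beta. \tag{1}$$

### A.5 The Flow Through the Gates

Let $G$ be the set of entry pairs. We claim that
$$\frac{wrT-\Sigma}{2\varepsilon h}\le\gamma(G)\le\frac{\Sigma}{\varepsilon^2h}. \tag{2}$$
The upper bound is immediate from Lemma A.1.

For the lower bound, set $\psi=0$ outside the blocks. On the blocks, set
$$\psi=-r\,\mathbf 1_{\{x_i^-:\ q_i<1/N\}}-(1-\varepsilon)\zeta .$$
Then $-2\varepsilon h\le\psi\le0$, and every pair satisfies
$$\psi(x)-\psi(z)\le\sigma(x,z)+2\varepsilon h\,\mathbf 1_G(x,z).$$
For internal pairs this holds because distinct block points are at least $r$ apart. If $z$ is outside the blocks, the left side is nonpositive. All remaining pairs are entries or remote, and $2\varepsilon h\le h/10$.

Now integrate against $\gamma$. The left side becomes
$$w\sum_i(q_i-1/N)\big(\psi(x_i^-)-\psi(x_i^+)\big)=wrT,$$
which proves (2).

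### A.6 The Y|X Shift Measures This Flow

Put $t=0$ on $A$, at every $a$, and at $o$. Put $t=K/2$ on $B$ and on the blocks, and $t(p_i)=\lfloor i/2\rfloor$. Every pair satisfies
$$\Big|\varphi(x,z)-t(x)+t(z)-\tfrac K2\mathbf 1_G(x,z)\Big|\le10K^2\sigma(x,z). \tag{3}$$
Indeed, for even $i$ we have $\varphi(p_i,p_{i+1})=0$ and $\varphi(p_i,p_{i-1})=1$, and $\varphi=0$ on pairs with no interior chain point. So the left side vanishes on edge, internal, entry and exit pairs. It is at most $1+(k+1)/2\le k^2$ on shortcuts, and at most $1+K/2\le K$ on remote pairs.

The first coupling only matches points with equal $t$, so $\int t\,d(\mu_q-\nu_q)=0$. Integrating (3) gives
$$\big|S_\beta-\tfrac K2\gamma(G)\big|\le10K^2\Sigma=5\varepsilon\Sigma/r .$$
Combining this with (2) and $\varepsilon h^2=2r$, we obtain
$$\frac{wT}8-\frac\Sigma r\le S_\beta\le\frac{\Sigma}{\varepsilon r}. \tag{4}$$

Set $c_1=\min\{\varepsilon/2,\ \varepsilon\kappa/(64C_1)\}$ and $\delta=\varepsilon\kappa/256$. Let $K$ be the largest multiple of $4$ with $\beta\le c_1r$. For small $\beta$, this $K$ is large, $r\asymp\beta$, and $N\asymp K^{2d}\asymp\beta^{-d}$.

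If $T\le\delta$, then (1) and (4) give $S_\beta\le\kappa w/64+\kappa w/64=\kappa w/32$. If $T\ge\kappa$, they give
$$S_\beta\ge\frac{\kappa w}8-\frac{\kappa w}{32}-\frac{\kappa w}{64}\ge\frac{\kappa w}{16}.\qquad∎$$

## Appendix B. Proof of Theorem 3.2

Assume first that all marginals are strictly positive on a common finite grid $z_1<\dots<z_m$. Then
$$\gamma_{ij}=a_ib_jk_{ij},\qquad k_{ij}=e^{-|z_i-z_j|/\beta},\qquad a_i,b_j>0.$$
The linearized marginal equations are the Laplace equations of a connected bipartite graph. By the implicit function theorem, $\gamma$ is smooth in its marginals. Its derivative in a direction $(\dot\mu,\dot\nu)$ has the form $\dot\gamma_{ij}=\gamma_{ij}(U_i-V_j)$.

Fix $s\le t$ and let $R=\{(i,j):z_i\le s,\ z_j>t\}$, which we may assume nonempty. Let $u_i-v_j$ be the orthogonal projection of $\mathbf 1_R$ in $L^2(\gamma)$ onto functions of that form. Then
$$\dot\gamma(R)=\sum_iu_i\dot\mu_i-\sum_jv_j\dot\nu_j. \tag{5}$$
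We show that $u$ and $v$ each have total variation at most $88$ along the grid.

**Step 1: oscillation.** Take $\dot\mu=\delta_l-\delta_{l'}$ and $\dot\nu=0$. For nondecreasing $\chi:\mathbb R\to[0,1]$,
$$\sum_{i,j}\gamma_{ij}(U_i-V_j)\big(\chi(U_i)-\chi(V_j)\big)=\sum_i\chi(U_i)\dot\mu_i\le1 .$$
Every term on the left is nonnegative, so the bound also holds for the sum over $R$.

The kernel factorizes on $R$. Hence $U$ and $V$ are independent under $\gamma(\cdot\mid R)$. Take expectations under this law, and let $m_U,m_V$ be medians.

Choose $\chi=\mathbf 1_{(m_V,\infty)}$ and keep only the event $U>m_V\ge V$. This gives $\gamma(R)\,\mathbb E(U-m_V)_+\le2$. Choosing $\chi=\mathbf 1_{[m_V,\infty)}$ and the event $U<m_V\le V$ bounds the negative part in the same way. Therefore
$$\gamma(R)\,\mathbb E|U-m_V|\le4,\qquad\text{and likewise}\qquad\gamma(R)\,\mathbb E|V-m_U|\le4.$$
Since $\mathbb E|V-m_V|\le\mathbb E|V-m_U|$, equation (5) gives
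$$|u_l-u_{l'}|=\gamma(R)\,|\mathbb E(U-V)|\le8 .$$
Perturbing $\nu$ instead gives the same bound for $v$.

**Step 2: a mean value property.** Let $I$ be one of the three index intervals $\{z_i\le s\}$, $\{s<z_i\le t\}$ and $\{z_i>t\}$. For $i\in I$, the value $g_j=\mathbf 1_R(i,j)$ does not depend on $i$, and it vanishes for $j\in I$. With $\alpha_i=\sum_jk_{ij}b_j$, the normal equations of the projection give
$$\alpha_iu_i=\sum_jk_{ij}b_j(v_j+g_j),\qquad i\in I.$$

Let $i-1,i,i+1\in I$, and put $\ell=(z_i-z_{i-1})/\beta$ and $\ell'=(z_{i+1}-z_i)/\beta$. The kernel satisfies the classical three-term identity
$$k_{ij}=\lambda_-k_{i-1,j}+\lambda_+k_{i+1,j}+\lambda_0\mathbf 1_{j=i},$$
where
$$\lambda_-=\frac{\sinh\ell'}{\sinh(\ell+\ell')},\qquad\lambda_+=\frac{\sinh\ell}{\sinh(\ell+\ell')},\qquad\lambda_0=2\lambda_+\sinh\ell' .$$
Consequently,
$$\alpha_iu_i=\lambda_-\alpha_{i-1}u_{i-1}+\lambda_+\alpha_{i+1}u_{i+1}+\lambda_0b_iv_i,$$
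and the three positive coefficients sum to $\alpha_i$. So $u_i$ is a strict convex combination of $u_{i-1},u_{i+1},v_i$. Symmetrically, $v_i$ is a strict convex combination of $v_{i-1},v_{i+1},u_i$.

**Step 3: level crossings.** Place $(u_i)_{i\in I}$ and $(v_i)_{i\in I}$ on the two rails of a ladder graph. Fix a level different from all these values, and color each vertex according to whether it is above or below that level.

Every monochromatic component contains one of the at most four corners. Otherwise Step 2 would propagate the component's extreme value along a rail until it reached a corner.

Distinct monochromatic runs on one rail lie in distinct components. To see this, suppose a monochromatic path joined two runs. It would occupy the opposite rail along the full length of an intermediate run of the other color. That run would then be an entire component with no corner, a contradiction.

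Each rail therefore has at most four runs and crosses the level at most three times. Integrating over levels and using Step 1, its variation on $I$ is at most $24$. Adding the jumps between intervals gives at most $3\cdot24+2\cdot8=88$.

**Step 4: conclusion.** Summation by parts in (5) gives
$$|\dot\gamma(R)|\le88\big(\|F_{\dot\mu}\|_\infty+\|F_{\dot\nu}\|_\infty\big).$$
Integrate along the segment from $(\mu,\nu)$ to $(\bar\mu,\bar\nu)$, and use $F_\gamma(s,t)=F_\mu(s)-\gamma(R)$. This proves the bound for $s\le t$. Exchanging the two domains covers $s>t$.

For general marginals, round up to the grid $m^{-1}\mathbb Z\cap[-2,2]$ and mix in the uniform law on this grid with weight $1/m$. Neither operation increases Kolmogorov distances. As $m\to\infty$, the plans converge weakly by Lemma 2.4. The inequality passes to the limit at continuity points, and then everywhere by right continuity. ∎

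## Appendix C. Remaining Proofs

### C.1 Lemma 2.4

Move the two coordinates of $\gamma$ independently through optimal transport kernels from $\mu$ to $\bar\mu$ and from $\nu$ to $\bar\nu$. The result $\pi\in\Gamma(\bar\mu,\bar\nu)$ is the *shadow* of Eckstein and Nutz. The transport cost changes by at most $\Delta$, and the integral of $\varphi$ by at most $L\Delta$. By data processing, the entropy term does not increase.

Together with the symmetric argument, this proves the bound on $W_\beta$ and shows that $\pi$ is within $2\Delta$ of optimal. The Pythagorean inequality of Csiszár (1975) then gives $H(\pi\mid\bar\gamma)\le2\Delta/\beta$. By Cauchy–Schwarz,
$$\Big|\int\varphi\,d(\pi-\bar\gamma)\Big|^2\le\int\varphi^2\big(\sqrt{d\pi}+\sqrt{d\bar\gamma}\big)^2\int\big(\sqrt{d\pi}-\sqrt{d\bar\gamma}\big)^2\le4V\,H(\pi\mid\bar\gamma).\qquad∎$$

### C.2 Theorem 4.2

By the triangle inequality and the marginal constraints,
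$$\Big|\tilde S-\int\varphi\,d\hat\gamma\Big|\le\frac1n\sum_i\mathcal W(\hat P_i,P_{X_i})+\frac1n\sum_j\mathcal W(\hat Q_j,Q_{Z_j}).$$
Condition on the covariates, and consider a cube containing $m$ source points. The average of their conditional laws is within $C/k$ of each of them. The empirical label law is within $1/(2\sqrt m)$ of that average in expectation, because $\mathcal W$ is the $L^1$ distance between distribution functions. Summing over cubes with Cauchy–Schwarz bounds the expected right side by
$$C/k+\sqrt{k^d/n}\le Cn^{-1/(d+2)}.$$
With noiseless labels, $\hat S=\int\varphi\,d\hat\gamma$. In both cases it remains to bound $\int\varphi\,d(\hat\gamma-\gamma)$.

For $d\ge2$, apply Lemma 2.4. The empirical measure of any law on $\mathcal X$ has expected $\mathcal W$-error at most $C\omega_d$ (Fournier and Guillin, 2015, for $d\ge3$; Bobkov and Ledoux, 2021, for $d=2$). This gives the stated bound.

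For $d=1$, round both arguments of $\varphi$ up to $m^{-1}\mathbb Z$, which changes it by at most $2L/m$. The rounded function has $O(m^2)$ mixed differences, each of size $O(1/m)$. It is therefore a combination of indicators of lower-left quadrants whose coefficients have absolute sum at most $Cm$. Theorem 3.2 and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$\mathbb E\Big|\int\varphi\,d(\hat\gamma-\gamma)\Big|\le C\big(1/m+m/\sqrt n\big).$$
Take $m=\lceil n^{1/4}\rceil$. ∎

### C.3 Theorem 4.3

Use Theorem 3.1 with $w=c_2/\lambda$, where $c_2\le w_0$ is a small constant depending only on $d$. Under either hypothesis, $\beta\le\min\{1,\beta_0(d,w)\}$ for large $n$. Each of the $2n$ observations can be generated from a draw of $q$ with probability $w$, and from a known law otherwise. Its label is a known function of its covariate.

**Part 1.** Here $N\ge cn\log n/\lambda$, so $N/\log N\ge cn/\lambda$ for large $n$. Choose $c_2$ so that $4wn\le c_\delta N/\log N$. With probability $1-o(1)$, simulating the data uses at most $4wn$ draws from $q$.

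Suppose an estimator had worst-case risk at most $\kappa w/640$. Compare it with $3\kappa w/64$, answering arbitrarily if the simulation runs out of draws. By Theorem 3.1 and Markov's inequality, this distinguishes $T(q)\le\delta$ from $T(q)\ge\kappa$ with error probability at most $1/10+o(1)$. That contradicts Lemma 2.5.

**Part 2.** On $\mathcal P_0$, the labels of each domain are constant within cubes of side less than $1/4$. So $\tilde S=\hat S=\int\varphi\,d\hat\gamma$ for large $n$.

Choose one index from each pair $\{2i-1,2i\}$, independently and uniformly, and let $q$ be uniform on the chosen indices. Then $T(q)=1/2\ge\kappa$. Generate a data set from $(\mu_q,\nu_q)$.

Form a second data set as follows. Whenever a draw from $q$ lands in a pair already hit by an earlier draw, in either domain, resample its index uniformly within that pair. Averaged over the choice of $q$, first visits are also independent and uniform within their pairs. The second data set therefore has exactly the law corresponding to the uniform vector.

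Each observation is changed with probability at most $4nw^2/N$, and it moves by at most $C\beta$. Apply Lemma 2.4 to the empirical marginals of the two data sets. Since $n/N\le C\lambda$,
$$\mathbb E\Delta\le C\beta w^2\lambda=Cc_2\beta w .$$
Also $\varphi(x,z)\le f_S(x)+f_T(z)$, so $\mathbb EV\le w/2$. By Cauchy–Schwarz, the expected absolute difference of the two estimates is at most $C\sqrt{c_2}\,w$. This is at most $\kappa w/64$ for small $c_2$.

The two true shifts differ by at least $\kappa w/32$. Hence the worst-case risk is at least $\kappa w/128$. ∎

Corollary 4.4 follows from Theorems 4.2 and 4.3. For the necessity statements, pass to a subsequence on which $n\beta_n^d$, or $n\beta_n^d\log n$, is bounded.
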